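\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}
\usepackage{dsfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Defi}{Definition}[section]

\def\1{\mathds{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ux}{\underline{x}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Optimal sampling designs for a L\'evy density]{Optimal sampling designs for pointwise estimation of a L\'evy density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how a L\'evy process should be sampled in order to estimate its L\'evy density at a point $x_0\neq0$. The path is read at $n$ instants of $[0,T]$, each chosen in view of the previous readings, in at most $R$ chronological passes. For H\"older regularity $\beta$ and activity index $\alpha\in(0,2]$, the minimax quadratic risk over all designs and all estimators is of order
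$$T^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2\beta}{2\beta+1+\gamma_R}},\qquad \gamma_R=\frac1{(1+1/\alpha)^R-1},$$
uniformly in $n$, $T$ and $R$. Thus no chronological scheme has a better rate than a regular grid, whereas $O(T)$ readings in $O(\log\log T)$ passes give the rate of a continuous record, even with a Brownian part. We construct a procedure which adapts to $\alpha$ and $\beta$ at the optimal logarithmic price. We also find the exact order of the integrated risk, for which passes are much less effective.
\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

Let $(L_t,t\geq0)$ be a real L\'evy process, with $\E e^{iuL_t}=e^{t\psi(u)}$ and
\begin{equation}\label{LK}
\psi(u)=ibu-\frac{\sigma^2u^2}2+\int_\R\left(e^{iux}-1-iux\1_{|x|\leq1}\right)N(x)dx.
\end{equation}
We want to estimate $N(x_0)$, for a given $x_0\neq0$, from $n$ values of the path. If $N$ has H\"older regularity $\beta$ and the whole path is available on $[0,T]$, the minimax quadratic risk is of order $T^{-2\beta/(2\beta+1)}$, see \cite{FL}. Much is known about what remains of this rate on a regular grid. We refer to \cite{NR} for a fixed step, to \cite{FL}, \cite{CG}, \cite{Duval} and \cite{DM} for a vanishing step, and to \cite{KR} for both regimes.

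Our starting point is the work of \cite{BL} on pure jump processes of bounded variation. Their kernel estimator attains the above rate at $x_0$ when the step is $O(n^{-1/3})$, that is, with at least of order $T^{3/2}$ observations. They select its bandwidth locally and extend their risk bound to deterministic irregular grids. Upper and lower bounds for a given irregular grid were then obtained by \cite{Kappus}. Sampling at hitting times, which supposes that the path is monitored continuously, is studied by \cite{RT}.

In these works the sampling scheme is given. A bound for irregular grids invites the reverse question: which $n$ instants should be used? The pointwise approach of \cite{BL} suggests a second one. Only the jumps whose size is within a bandwidth of $x_0$ matter, so can the sampling itself be localized at $x_0$? Both questions arise when a path is stored but costly to read, or is indexed by depth or position. One may then return to a stretch that looked promising, although each new campaign of measurements has a cost.

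We answer them by computing the minimax risk over all sequential designs with $n$ readings in $[0,T]$ and at most $R$ chronological passes. If $|\psi(u)|$ grows at most like $|u|^\alpha$, this risk is of order
\begin{equation}\label{main}
T^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2\beta}{2\beta+1+\gamma_R}},\qquad\text{where}\quad\gamma_R=\frac1{(1+1/\alpha)^R-1},\quad\gamma_\infty=0.
\end{equation}
There is no logarithmic gap, and the constants do not depend on $R$. With one pass the small fluctuations of $L$ cost $\gamma_1=\alpha$ in the exponent. This cost decreases geometrically with $R$. After about $\log\log n$ passes, $n$ readings give the same rate as $n$ exactly measured jumps. To our knowledge, no minimax result over designs was available for L\'evy densities, even for $R=1$.

Here is a heuristic explanation of $\gamma_R$. An increment over a time $\Delta$ gives the size of a jump up to an error $\Delta^{1/\alpha}$. To work with a bandwidth $h$, the relevant jumps must therefore be enclosed in intervals of length $h^\alpha$. After a pass at step $\Delta_j$, about $T\Delta_j^{1/\alpha}$ intervals have an increment compatible with $x_0$. Refining them to the step $\Delta_{j+1}$ takes $T\Delta_j^{1+1/\alpha}/\Delta_{j+1}$ readings. Equalizing these costs, with $\Delta_0=1$ and $\Delta_R=h^\alpha$, leads to $Th^{-\gamma_R}$.

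Such a search misses a positive and unknown proportion of the jumps, because other moves of the path mask them. We keep only those found in a way that is independent of their size, and we estimate the probability of being kept. For the lower bound, we show that the information collected by any design is controlled by the number of jumps it has isolated. We then bound this number pass by pass.

Several ideas are borrowed. Locating a discontinuity in stages is studied by \cite{HM} and \cite{LBM}, and repeated screening of candidates by \cite{HCN}. A doubly logarithmic number of batches also occurs in the bandit problem of \cite{PRCS}. Our estimator combines inverse probability weighting with Richardson extrapolation. Its bias is related to the small time expansions of \cite{FH} and to the corrections of \cite{Duval}. Perturbations without low frequencies are classical in deconvolution \citep{Fan}, and Assouad's method is applied to sequential designs by \cite{ACD}.

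Section~\ref{Notations} defines the classes and the designs. Section~\ref{Risk} describes the procedure and states the pointwise results, including bandwidth selection. Section~\ref{Examples} gives examples, Section~\ref{Integrated} treats the integrated risk, and Section~\ref{Proofs} contains the proofs.

\section{Notations and assumptions}\label{Notations}

We write $f^*(u)=\int e^{iux}f(x)dx$ and $\log_+=\max(\log,0)$. Convolution is denoted by $\star$ and the length of an interval $I$ by $|I|$. For a kernel or a density $f$ we set $f_h=h^{-1}f(\cdot/h)$. Throughout,
$$q=1+1/\alpha,\qquad a_j=\alpha(q^j-1)\quad(j\geq0),$$
so that, for finite $R$,
\begin{equation}\label{aj}
a_0=0,\qquad a_{j+1}=qa_j+1=a_j+q^j,\qquad a_R\gamma_R=\alpha .
\end{equation}

\begin{Defi}[H\"older norm]
Let $\beta>0$ and let $l$ be the integer with $l<\beta\leq l+1$. For a function $f$ on an open interval $U$,
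$$\|f\|_{\beta,U}=\max_{k\leq l}\sup_U|f^{(k)}|+\sup_{x\neq y\in U}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{\beta-l}}.$$
\end{Defi}

For $\alpha\in(0,2]$ and $\beta,M>0$, the class $\cL(\alpha,\beta,M)$ consists of the processes \eqref{LK} satisfying the following two conditions.
\begin{description}
\item[N1($\alpha$)] $|\psi(u)|\leq M(1\vee|u|)^\alpha$ for all $u\in\R$.
\item[N2($\beta$)] $\|N\|_{\beta,U}\leq M\varepsilon^{-3-\beta}$ for $U=(\varepsilon,\infty)$ and $U=(-\infty,-\varepsilon)$, for all $0<\varepsilon\leq1$.
\end{description}
Every L\'evy process satisfies N1(2) for some $M$. Condition N2 is a regularity assumption away from the origin, and leaves room for a stable-like singularity at $0$. No moment is required.

\begin{Defi}[Designs]
Let $n\geq1$, $T\in[1,\infty]$ and $R\in\{1,2,\dots,\infty\}$. A design is a sequence of finite instants $t_1,\dots,t_n\in[0,T]$, where $t_k$ is a measurable function of $L_{t_1},\dots,L_{t_{k-1}}$ and of a random seed $\xi$ independent of $L$. It belongs to $\cD(n,T,R)$, and is said to make at most $R$ passes, if $t_k<t_{k-1}$ for at most $R-1$ values of $k$. An estimator is a measurable function of $(\xi,L_{t_1},\dots,L_{t_n})$.
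\end{Defi}

To keep conditioning elementary, we agree that for each value of $\xi$ the $t_k$ take countably many values. Instants may be repeated, so a design may use fewer than $n$ readings. The case $R=1$ contains all deterministic grids, all random grids independent of $L$, and all rules which fix the next waiting time from the past readings. The case $R=\infty$ puts no restriction on the order.

A design has \emph{$R$ batches} if its readings come in $R$ groups, the instants of each group being determined by the earlier groups. Sorting each group shows that it makes at most $R$ passes. Our lower bounds hold for passes and our upper bounds use batches.

Let $D$ be a compact interval not containing $0$, and $\ux=1\wedge\min_{x\in D}|x|$. The pointwise problem corresponds to $D=\{x_0\}$. We fix $\bar\beta\geq\beta$, an integer $m>\bar\beta/\alpha$, and a kernel with the following property.
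\begin{description}
\item[K] $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int x^jK(x)dx=0$ for all integers $1\leq j\leq\bar\beta$.
\end{description}
Except for bandwidth selection, one can take $\bar\beta=\beta$. The letters $c,C$ stand for positive constants depending only on $\alpha,\beta,\bar\beta,m,M,D,K$. In particular they do not depend on $n$, $T$ or $R$. We write $x\asymp y$ when $cy\leq x\leq Cy$.

\section{Risk bound}\label{Risk}

\subsection{Risk bound for a fixed bandwidth}\label{fixed}

The first lemma shows that increments over times of order $h^\alpha$ are short enough, provided that $m$ different steps are combined.

\begin{lem}\label{bias}
Let $L\in\cL(\alpha,\beta,M)$.

(i) If $0<t\leq m$ and $U$ is an interval contained in $\{|z|\geq\ux/2\}$, then
$$\pr(L_t\in U)\leq C_0\,t\,(|U|+t^{1/\alpha}),$$
where $C_0$ does not depend on $\beta\in(0,\bar\beta]$.

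(ii) If $x\in D$, $0<h\leq\ux/2$ and $0<\Delta\leq h^\alpha$, then
$$\left|\sum_{k=1}^m(-1)^{k+1}\binom mk\frac{\E K_h(x-L_{k\Delta})}{k\Delta}-N(x)\right|\leq Ch^\beta .$$
\end{lem}

We now describe the design. Let $\Delta_*\leq1$ be a power of two such that $(32mM\Delta_*)^{1/\alpha}\leq\ux/16$. The parameters are an integer $\tau$, a window $w\in[1/\tau,\ux/4]$, and powers of two $\Delta_1,\dots,\Delta_R$ with $\Delta_1\leq\Delta_*$ and $\Delta_{j+1}\leq\Delta_j/4$. We set
$$r_j=(16mM2^j\Delta_j)^{1/\alpha}.$$
Since $r_{j+1}\leq r_j/\sqrt2$, we have
\begin{equation}\label{rj}
\sum_{i\geq j}r_i\leq4r_j\leq\ux/4 .
\end{equation}

The following procedure is run in parallel for $k=1,\dots,m$. For $I=(s,t]$, put $Z_I=L_{kt}-L_{ks}$. The intervals of level $j$ are the $((i-1)\Delta_j,i\Delta_j]$ contained in $(0,\tau]$. An interval $I$ of level $R$ has a chain of ancestors $I_1\supset\dots\supset I_R=I$, one at each level. We call $I$ \emph{quiet} if
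$$|Z_{I_j}-Z_{I_{j+1}}|\leq r_j\qquad\text{for all }j<R.$$
This property involves only increments outside $I$, so it is independent of $Z_I$.

\begin{description}
\item[Batch $1$] Read the increments of all intervals of level $1$. In each of the first $\lceil\tau w\rceil$ of them, make the $R-1$ further readings which tell whether its leftmost interval of level $R$ is quiet. Let $\hat\pi_k$ be the proportion of positive answers.
\item[Batch $j+1$, for $1\leq j<R$] An interval $I$ of level $j$ is \emph{open} if $\dist(Z_I,D)\leq w+4r_j$ and if, when $j\geq2$, its parent is open. If there are more than $C_1\tau(|D|+w+r_j)$ open intervals of level $j$, abort. Otherwise read the increments of all their subintervals of level $j+1$.
\end{description}

For $x\in D$ and $h\leq w$, define
$$\hat p_k(x)=\frac1{k\tau}\sum_{I\text{ of level }R}K_h(x-Z_I)\1_{\{I\text{ is quiet}\}}.$$
Most intervals in this sum are never read. However, a nonzero term satisfies $|Z_{I_j}-x|\leq h+\sum_{i\geq j}r_i$, so that $I_1,\dots,I_{R-1}$ are open by \eqref{rj}. Hence $\hat p_k(x)$ can be computed unless the procedure aborts. The estimator $\hat N_h(x)$ is the projection of
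\begin{equation}\label{estimator}
\sum_{k=1}^m(-1)^{k+1}\binom mk\frac{\hat p_k(x)}{\hat\pi_k\vee\frac12}
\end{equation}
on the interval $[0,M(\ux/2)^{-3-\bar\beta}]$, which contains $N(x)$. We set $\hat N_h=0$ if one of the $m$ runs aborts.

\begin{prop}\label{upper}
There are constants $C_1,C_2$, not depending on $\beta\in(0,\bar\beta]$, for which the following holds. The design has $R$ batches, stays in $[0,m\tau]$, and makes at most
\begin{equation}\label{cost}
C_2\,\tau\left(\frac1{\Delta_1}+\sum_{j=1}^{R-1}(|D|+w+r_j)\frac{\Delta_j}{\Delta_{j+1}}\right)
\end{equation}
readings. If $L\in\cL(\alpha,\beta,M)$, $x\in D$, $\Delta_R^{1/\alpha}\leq h\leq w$ and $0<y\leq\tau h$, then
\begin{equation}\label{dev}
\pr\left(|\hat N_h(x)-N(x)|>Ch^\beta+C_2\sqrt{\frac y{\tau h}}\right)\leq4me^{-y}+mRe^{-\tau h}.
\end{equation}
Consequently
\begin{equation}\label{mse}
\E[(\hat N_h(x)-N(x))^2]\leq C\left(h^{2\beta}+\frac1{\tau h}+Re^{-\tau h}\right).
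\end{equation}
\end{prop}

\subsection{Minimax rate over all designs}

Let
$$\mathcal R(n,T,R)=\inf_{\cD(n,T,R)}\ \inf_{\hat N}\ \sup_{L\in\cL(\alpha,\beta,M)}\E[(\hat N-N(x_0))^2].$$
Our main result is the following.

\begin{thm}\label{minimax}
Let $\alpha\in(0,2]$, $\beta>0$, $M>0$ and $x_0\neq0$. For all $n\geq1$, $T\in[1,\infty]$ and $R\in\{1,2,\dots,\infty\}$, with $\gamma_R$ as in \eqref{main},
$$\mathcal R(n,T,R)\asymp T^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2\beta}{2\beta+1+\gamma_R}}.$$
The upper bound is attained by a design with at most $R$ batches.
\end{thm}

When $R=1$, our design is contained in a regular grid with $m\tau/\Delta_1$ points. So a regular grid with a suitable step is rate optimal among all chronological schemes. The next statement is obtained by comparing exponents.

\begin{cor}
(i) As $T\to\infty$, $\mathcal R(n,T,R)=O(T^{-2\beta/(2\beta+1)})$ if and only if $T^{1+\gamma_R/(2\beta+1)}=O(n)$.

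(ii) As $n\to\infty$, with $T\geq n$, $\mathcal R(n,T,R)=O(n^{-2\beta/(2\beta+1)})$ if and only if
$$R\geq\frac{\log\log n}{\log(1+1/\alpha)}-O(1).$$
No design has a faster rate, even on an infinite horizon.
\end{cor}

\subsection{Bandwidth selection}\label{selection}

The optimal design for a given $R$ uses $\alpha$ and $\beta$. If $O(\log n)$ batches are allowed, one design serves for all of them. We apply Section~\ref{fixed} with $\alpha=2$, $D=\{x_0\}$ and
$$R=\lceil\log_2n\rceil,\qquad\Delta_j=\Delta_*4^{-j},\qquad w=1/\log n,\qquad\tau=\lfloor c_0n\rfloor,$$
where $c_0$ is a small constant not depending on $\beta$. Let $\mathcal H$ be the set of powers of two in $[(\log n)^2/n,w]$, and let $V(h)=C_2\sqrt{2\log n/(\tau h)}$. Following \cite{Lepski}, we take for $\hat h$ the largest $h\in\mathcal H$ such that
$$|\hat N_h(x_0)-\hat N_{h'}(x_0)|\leq4V(h')\qquad\text{for all }h'\in\mathcal H\text{ with }h'\leq h.$$
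The only prior information used is the pair of bounds $(M,\bar\beta)$.

\begin{thm}\label{adaptive}
(i) For $n$ large, this design makes at most $n$ readings, all in $[0,n]$. For every $\alpha\in(0,2]$ and $\beta\in(0,\bar\beta]$,
$$\sup_{L\in\cL(\alpha,\beta,M)}\E[(\hat N_{\hat h}(x_0)-N(x_0))^2]=O\left((\log n/n)^{\frac{2\beta}{2\beta+1}}\right).$$

(ii) Let $\beta<\beta'$ and $\epsilon>0$. Consider any sequence of designs in $\cD(n,\infty,\infty)$ and of estimators whose maximal risk over $\cL(\alpha,\beta',M)$ is $O(n^{-2\beta/(2\beta+1)-\epsilon})$. For $n$ large, its maximal risk over $\cL(\alpha,\beta,M)$ is at least a positive constant times $(\log n/n)^{2\beta/(2\beta+1)}$.
\end{thm}

The logarithmic price of pointwise adaptation is therefore unavoidable, whatever the design.

\section{Examples}\label{Examples}

The densities below are smooth away from $0$ and satisfy N2($\beta$) for every $\beta$, with a suitable $M$. The upper bounds apply to each process, and optimality refers to the class which contains it.

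\medskip
\textbf{Example 1.} Merton's jump diffusion has $\alpha=2$, so that $\gamma_1=2$, $\gamma_2=4/5$ and $\gamma_3=8/19$. For $\beta=2$ we obtain the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
Number of passes&$1$&$2$&$3$&$\infty$\\\hline
Risk when $T=\infty$&$n^{-4/7}$&$n^{-20/29}$&$n^{-76/103}$&$n^{-4/5}$\\
Readings for the rate $T^{-4/5}$&$T^{7/5}$&$T^{29/25}$&$T^{103/95}$&$T$
\end{tabular}
\end{center}

\medskip
\textbf{Example 2.} The Cauchy and normal inverse Gaussian processes have $\alpha=1$, and $\gamma_R=1/(2^R-1)$.

\medskip
\textbf{Example 3.} The inverse Gaussian subordinator has $\alpha=1/2$, and $\gamma_R=1/(3^R-1)$. A second pass thus brings a polynomial gain for classes of bounded variation too.

\medskip
\textbf{Example 4.} For the Gamma and Variance Gamma processes considered by \cite{BL}, $\psi$ grows logarithmically and N1($\alpha$) holds for all $\alpha>0$. The rate of the continuous record is reached with a regular grid of $T^{1+\epsilon}$ points for any $\epsilon>0$, or with $O(T)$ readings in several passes.

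\section{Integrated risk}\label{Integrated}

Suppose now that $D$ has positive length, and let
$$\mathcal R_D(n,T,R)=\inf_{\cD(n,T,R)}\ \inf_{\hat N}\ \sup_{L\in\cL(\alpha,\beta,M)}\E\int_D(\hat N(x)-N(x))^2dx.$$
A better knowledge of the size of a jump in $D$ no longer allows us to discard it. This changes the rate.

\begin{thm}\label{global}
Let $\alpha\in(0,2]$ and $\beta,M>0$. For all $n\geq1$, $T\in[1,\infty]$ and $R\in\{1,2,\dots,\infty\}$,
$$\mathcal R_D(n,T,R)\asymp T^{-\frac{2\beta}{2\beta+1}}+\min_{1\leq r\leq R}\left(\frac rn\right)^{\frac{2\beta}{2\beta+1+\alpha/r}},$$
where the minimum is over integers. The upper bound is attained with at most $R$ batches.
\end{thm}

For fixed $R$, the exponent $\gamma_R$ is replaced by $\alpha/R$, which is strictly larger as soon as $R\geq2$. For $R=T=\infty$ the rate is $(\log n/n)^{2\beta/(2\beta+1)}$, and of order $\log n$ passes are needed to reach it. The pointwise and integrated rates therefore agree for chronological sampling, but not when one can go back.

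\section{Proofs}\label{Proofs}

We begin with two standard consequences of N1($\alpha$). For $0<r\leq1$, with $b_r=b-\int_{r<|x|\leq1}xN(x)dx$,
\begin{equation}\label{pruitt}
\frac{\sigma^2}{r^2}+\int\left(1\wedge\frac{x^2}{r^2}\right)N(x)dx+\frac{|b_r|}r\leq Cr^{-\alpha}.
\end{equation}
The first two terms are bounded by averaging $-\mathrm{Re}\,\psi$ over $[0,1/r]$ and using $1-(\sin y)/y\geq c(1\wedge y^2)$. The third is then bounded by considering $\mathrm{Im}\,\psi(1/r)$. Next, the truncation inequality for characteristic functions gives
\begin{equation}\label{tail}
\pr(|L_t|>r)\leq\frac r2\int_{-2/r}^{2/r}|1-e^{t\psi(u)}|du\leq8Mtr^{-\alpha}.
\end{equation}

\subsection{Proof of Lemma \ref{bias}}

Let $p=1+(\bar\beta+1)/\alpha$ and $\varepsilon=\ux/(4p)$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[-\varepsilon,\varepsilon]$ and to $1$ outside $[-2\varepsilon,2\varepsilon]$. Put $\tilde N=\chi N$ and $\lambda=\int\tilde N$. Then $\tilde N=N$ on $D$ and $\|\tilde N\|_{\beta,\R}\leq C$. Moreover $\lambda$ and $\|\tilde N\|_\infty$ are bounded uniformly in $\beta\leq\bar\beta$.

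Write $L$ as the sum of a compound Poisson process with L\'evy density $\tilde N$ and of an independent L\'evy process $L^0$, whose jumps are bounded by $2\varepsilon$. For $|x|\leq2\varepsilon$ we have $e^{sx}-1-sx\leq(x/2\varepsilon)^2e^{2\varepsilon|s|}$. With \eqref{pruitt}, this yields $\E e^{sL_t^0}\leq\exp(Cte^{2\varepsilon|s|})$ for real $s$. For $t\leq1$, Markov's inequality with $e^{2\varepsilon|s|}=1/t$ gives
\begin{equation}\label{small}
\pr(|L^0_t|\geq\ux/2)\leq Ct^p,
\end{equation}
and this is trivial for $t>1$.

Let $P_t$ and $P_t^0$ be the laws of $L_t$ and $L_t^0$. For $v\in[0,1]$, the measures
$$Q_t^v=e^{-\lambda t}P_t^0\star\sum_{j\geq0}\frac{(vt)^j}{j!}\tilde N^{\star j},\qquad t\geq0,$$
form a convolution semigroup with masses at most one. Since $Q_t^1=P_t$ and $\partial_vQ_t^v=t\tilde N\star Q_t^v$,
\begin{equation}\label{duhamel}
P_t=e^{-\lambda t}P^0_t+t\int_0^1\tilde N\star Q_t^v\,dv .
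\end{equation}
Thus $P_t(U)\leq Ct^p+t\|\tilde N\|_\infty|U|$, which proves (i).

For (ii), let $F=K_h\star\tilde N$. Then $\|F\|_{\beta,\R}\leq C$, and $|F(x)-N(x)|\leq Ch^\beta$ by Taylor's formula. By \eqref{small}, the first term of \eqref{duhamel} contributes at most $C\Delta^{p-1}/h\leq Ch^\beta$ to the sum in (ii). By the binomial formula, the second term contributes
$$F(x)-\int_0^1F\star(\delta_0-Q_\Delta^v)^{\star m}(x)\,dv.$$
It remains to bound this integrand by $Ch^\beta$.

The Littlewood--Paley decomposition gives $F=\sum_{j\geq0}F_j$, where $F_j$ has its spectrum in $[-2^{j+1},2^{j+1}]$ and $\|F_j\|_\infty\leq C2^{-j\beta}$. A bounded function $G$ with spectrum in this interval satisfies $\|G^{(i)}\|_\infty\leq2^{(j+1)i}\|G\|_\infty$. With $r=2^{-j}$, the generator of the semigroup $G\mapsto G\star Q^v_t$ maps $G$ to
$$-b_rG'+\frac{\sigma^2}2G''+\int\left(G(\cdot-y)-G+yG'\1_{|y|\leq r}\right)N(y)dy-(1-v)\tilde N\star G.$$
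By \eqref{pruitt}, this function is bounded by $C2^{j\alpha}\|G\|_\infty$. Hence
$$\|G\star(\delta_0-Q^v_\Delta)\|_\infty\leq\min(2,C\Delta2^{j\alpha})\|G\|_\infty .$$
Convolution does not enlarge the spectrum, so we can iterate. As $\Delta\leq h^\alpha$ and $m\alpha>\beta$,
$$\|F\star(\delta_0-Q^v_\Delta)^{\star m}\|_\infty\leq C\sum_{j\geq0}2^{-j\beta}\min\left(1,(2^jh)^{m\alpha}\right)\leq Ch^\beta.\qquad\Box$$

\subsection{Proof of Proposition \ref{upper}}

The bound \eqref{cost} follows from the description of the batches, since $\lceil\tau w\rceil\leq2\tau w$. Now fix $k\leq m$. We regard $\hat p_k(x)$ as a function of the path, defined whether or not the procedure aborts. We use twice that a binomial variable $Y$ satisfies $\E e^Y\leq e^{2\E Y}$.

\medskip
$\bullet$ \emph{Probability of aborting.} The number of open intervals of level $j$ is at most the number $Y$ of all intervals of that level with $\dist(Z_I,D)\leq w+4r_j$. This is a binomial variable. By \eqref{rj} and Lemma~\ref{bias}(i), $\E Y\leq C\tau(|D|+w+r_j)$. For $C_1=2C+1$, Markov's inequality shows that $Y$ exceeds $C_1\tau(|D|+w+r_j)$ with probability at most $e^{-\tau w}$. The probability that some run aborts is thus at most $mRe^{-\tau h}$.

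\medskip
$\bullet$ \emph{Expectation.} For $I$ of level $R$, the sets $I$ and $I_j\setminus I_{j+1}$, $j<R$, are disjoint. So $I$ is quiet, independently of $Z_I$, with probability
$$\pi_k=\prod_{j<R}\pr\left(|L_{k(\Delta_j-\Delta_{j+1})}|\leq r_j\right)\geq1-\sum_{j\geq1}2^{-j-1}=\frac12,$$
where we used \eqref{tail}. It follows that
\begin{equation}\label{mean}
\frac{\E\hat p_k(x)}{\pi_k}=\frac{\E K_h(x-L_{k\Delta_R})}{k\Delta_R}.
\end{equation}

\medskip
$\bullet$ \emph{Deviations.} Grouping terms by their ancestor of level $1$, we write $k\tau\hat p_k(x)$ as a sum of $\tau/\Delta_1$ independent variables $U_i$. We have $|U_i|\leq\|K\|_\infty Y_i/h$, where $Y_i$ counts the intervals $I$ of the $i$th group with $|Z_I-x|\leq h$. This is a binomial variable. Its mean is at most $C\Delta_1h\leq C$, by Lemma~\ref{bias}(i) and $\Delta_R^{1/\alpha}\leq h$. Hence $\E Y_i^l\leq l!\,(\E e^{Y_i}-1)\leq C\,l!\,\Delta_1h$ for $l\geq1$. In particular $|\E\hat p_k(x)|\leq C$, and
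$$\sum_i\E|U_i|^l\leq\frac{l!}2\,v\,s^{l-2}\quad(l\geq2),\qquad v=C\tau/h,\quad s=\|K\|_\infty/h.$$
Under this condition, Bernstein's inequality \citep[Lemma 8]{BM} states that $|\sum_i(U_i-\E U_i)|\leq\sqrt{2vy}+sy$ with probability at least $1-2e^{-y}$. By Hoeffding's inequality, $|\hat\pi_k-\pi_k|\leq\sqrt{y/(2\tau w)}$ with probability at least $1-2e^{-y}$. On these two events, for $y\leq\tau h$,
$$\left|\frac{\hat p_k(x)}{\hat\pi_k\vee\frac12}-\frac{\E\hat p_k(x)}{\pi_k}\right|\leq2|\hat p_k(x)-\E\hat p_k(x)|+C|\hat\pi_k-\pi_k|\leq C\sqrt{\frac y{\tau h}}.$$

The constants met so far do not depend on $\beta$. Summing over $k$ and using \eqref{mean} and Lemma~\ref{bias}(ii), we obtain \eqref{dev}. Since $|\hat N_h(x)-N(x)|\leq C$, integration over $y\in(0,\tau h]$ gives \eqref{mse}. $\Box$

\subsection{Proof of the upper bounds}

$\bullet$ \emph{Theorem \ref{minimax}.} Let
\begin{equation}\label{hopt}
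h=\max\left(T^{-1/(2\beta+1)},\,n^{-1/(2\beta+1+\gamma_R)}\right).
\end{equation}
We must reach the risk $Ch^{2\beta}$. We may assume that $h$ is smaller than any given constant, since otherwise the zero estimator suffices. Let $R^*$ be the first integer with $\gamma_{R^*}\leq1/\log(1/h)$. We replace $R$ by $R\wedge R^*$, keeping the same $h$, and write $\gamma$ for the new $\gamma_R$. Then
$$R\leq C\log(1/h),\qquad h^{-2\beta-1}\leq T,\qquad h^{-2\beta-1-\gamma}\leq en.$$
Take $D=\{x_0\}$, $w=h$, $\tau=\lfloor ch^{-2\beta-1}\rfloor$ and
$$\Delta_j=\Delta_*4^{-j}2^{-\lceil a_j\gamma\log_2(1/h)\rceil}\asymp4^{-j}h^{a_j\gamma}.$$
By \eqref{aj}, $\Delta_R\leq h^\alpha$ and $1/\Delta_1\leq Ch^{-\gamma}$. For $j<R$,
$$r_j\frac{\Delta_j}{\Delta_{j+1}}\leq C2^{j/\alpha}\frac{\Delta_j^q}{\Delta_{j+1}}\leq C2^{-j/\alpha}h^{-\gamma}.$$
Moreover $\gamma q^j\leq\gamma q^{R-1}=(1+\gamma)/q\leq2/3+\gamma$, so that
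$$w\frac{\Delta_j}{\Delta_{j+1}}\leq8h^{1-\gamma q^j}\leq8h^{1/3}h^{-\gamma}.$$
Since $Rh^{1/3}\leq C$, the cost \eqref{cost} is at most $C\tau h^{-\gamma}$. For $c$ small, this is at most $n$, and $m\tau\leq T$. Finally $\tau h\asymp h^{-2\beta}$, and \eqref{mse} is at most $Ch^{2\beta}$.

\medskip
$\bullet$ \emph{Theorem \ref{global}.} Put
$$\Phi_R(h)=\min_{1\leq r\leq R}rh^{-\alpha/r},\qquad h_*=\min_{1\leq r\leq R}(r/n)^{1/(2\beta+1+\alpha/r)}.$$
The function $\Phi_R$ is nonincreasing, and
\begin{equation}\label{hstar}
nh_*^{2\beta+1}=\Phi_R(h_*).
\end{equation}
Let $h=\max(T^{-1/(2\beta+1)},h_*)$, again assumed small, and let $r$ attain the minimum in $\Phi_R(h)$. Then $r\leq C\log(1/h)$, because $rh^{-\alpha/r}$ increases for $r\geq\alpha\log(1/h)$. Use $r$ batches, with $w=h$, $\tau=\lfloor ch^{-2\beta-1}\rfloor$ and
$$\Delta_j=\Delta_*4^{-j}2^{-\lceil(j\alpha/r)\log_2(1/h)\rceil}.$$
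The cost \eqref{cost} is at most $C\tau\Phi_R(h)$. For $c$ small, this is at most $n$ by \eqref{hstar}, and $m\tau\leq T$. Integrating \eqref{mse} over $D$ gives the risk $Ch^{2\beta}$.

\medskip
$\bullet$ \emph{Theorem \ref{adaptive}(i).} As $\cL(\alpha,\beta,M)\subset\cL(2,\beta,M)$, we take $\alpha=2$. The cost \eqref{cost} is at most $C\tau(1+Rw+\sum_jr_j)\leq C\tau$. So the design belongs to $\cD(n,n,R)$ for $c_0$ small. For $n$ large, every $h\in\mathcal H$ satisfies $\Delta_R\leq n^{-2}\leq h^2$ and $\tau h\geq c(\log n)^2$. By \eqref{dev} with $y=2\log n$, outside an event of probability $C/n$,
$$|\hat N_h(x_0)-N(x_0)|\leq Ch^\beta+V(h)\qquad\text{for all }h\in\mathcal H.$$
Let $h_\circ$ be the largest $h\in\mathcal H$ for which the first term on the right is at most $V(h)$. For $n$ large, $h_\circ\asymp(\log n/n)^{1/(2\beta+1)}$. When the above bounds hold, $h_\circ$ passes the test defining $\hat h$. Then $\hat h\geq h_\circ$ and $|\hat N_{\hat h}(x_0)-N(x_0)|\leq6V(h_\circ)$. The estimator is bounded, so its risk is at most $36V(h_\circ)^2+C/n$. $\Box$

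\subsection{Proof of the lower bounds}\label{lowerproof}

Let $\rho$ be the convolution of the density proportional to $(1+x^2)^{-3}$ with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $\rho$ is an even density, $\rho^*$ is supported in $[-1,1]$, and
$$\rho(x)\asymp(1+|x|)^{-6},\qquad\sup_x(1+|x|)^{6+k}|\rho^{(k)}(x)|<\infty\quad(k\geq0).$$
Let $W$ be a real Schwartz function with $W^*=0$ on $[-1,1]$, $W(0)>0$ and $|W|\leq\rho/2$. In particular $\int W=0$ and $W\star\rho=0$.

Let $0<h\leq1$. We choose points $x_1,\dots,x_\nu$ in one of two ways.
\begin{description}
\item[Case P] $\nu=1$ and $x_1=x_0$.
\item[Case I] $|D|>0$, $h\leq1/2$ is small, and $\nu\asymp1/h$. The intervals $[x_i-h,x_i+h]$ lie in $D$, and the $x_i$ are at least $C_3h$ apart, where $C_3$ is a large constant.
\end{description}
In both cases $\sum_i\rho((x-x_i)/h)\leq C_4\rho(x)$ for all $x$, for some constant $C_4$.

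For a small constant $\kappa>0$ and for $\omega\in\{0,1\}^\nu$, consider the sum of independent processes
$$L=S+B+J^0+J^1+\dots+J^\nu.$$
The process $S$ has exponent $-\kappa|u|^\alpha$ if $\alpha<2$, and $-\kappa(u^2+|u|)$ if $\alpha=2$. The others are compound Poisson processes with the following L\'evy densities:
\begin{align*}
B&:\quad\mu\rho_h(x),\qquad\text{where }\mu=\kappa h^{-\alpha},\\
J^i&:\quad\kappa(\rho+\omega_ih^\beta W)((x-x_i)/h),\qquad1\leq i\leq\nu,\\
J^0&:\quad\kappa C_4\rho(x)-\kappa\textstyle\sum_i\rho((x-x_i)/h).
\end{align*}
If $N_S$ is the L\'evy density of $S$, that of $L$ is
$$N_\omega(x)=N_S(x)+\mu\rho_h(x)+\kappa C_4\rho(x)+\kappa h^\beta\sum_i\omega_iW\left(\frac{x-x_i}h\right).$$

Let us check that $L\in\cL(\alpha,\beta,M)$. The exponent of $B$ is bounded by $C\kappa h^{-\alpha}(1\wedge h^2u^2)\leq C\kappa|u|^\alpha$, and that of $J^0+\dots+J^\nu$ by $2\kappa C_4$. For $k\leq\beta+1$, the $k$th derivatives of the first three terms of $N_\omega$ are bounded by $C\kappa\varepsilon^{-3-k}$ on $\{|x|>\varepsilon\}$. That of the last term is bounded by $C\kappa h^{\beta-k}$. Interpolating between two consecutive orders bounds the H\"older seminorm. Thus N1 and N2 hold for a value of $\kappa$ independent of $h$ and $\omega$, which we now fix.

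A design cuts $(0,\infty)$, at the instants read so far, into intervals $(u,v]$ and one half-line. We call them \emph{cells}. The jumps of $J^1,\dots,J^\nu$ are called \emph{marked}. A marked jump is \emph{exposed} if its cell after the last reading is bounded and contains no jump of $B$. Let $H$ be the number of exposed jumps.

Let $\mathbf P_\omega$ be the law of $(\xi,L_{t_1},\dots,L_{t_n})$, let $\omega^i$ be $\omega$ with its $i$th coordinate changed, and let $\KL$ be the Kullback--Leibler divergence. The lower bounds rest on the next two results, which are proved afterwards.

\begin{prop}\label{info}
For every design and every $\omega$,
$$\sum_{i=1}^\nu\KL(\mathbf P_\omega,\mathbf P_{\omega^i})\leq Ch^{2\beta}\,\E_\omega H.$$
\end{prop}

\begin{prop}\label{exposure}
For every design in $\cD(n,T,R)$ and every $\omega$,
$$\E_\omega H\leq\begin{cases}Ch\min(T,\,nh^{\gamma_R})&\text{in Case P},\\ C\min(T,\,n/\Phi_R(h))&\text{in Case I}.\end{cases}$$
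\end{prop}

$\bullet$ \emph{Theorem \ref{minimax}.} Take Case P, with $h$ given by \eqref{hopt}. The two propositions give $\KL(\mathbf P_0,\mathbf P_1)\leq C$. Every test between these laws then errs with probability at least $e^{-C}/4$ under one of them \citep[Theorem 2.2]{TSY}. Since $N_1(x_0)-N_0(x_0)=\kappa W(0)h^\beta$, the maximal risk is at least $ch^{2\beta}$.

\medskip
$\bullet$ \emph{Theorem \ref{adaptive}(ii).} Take Case P, with $\kappa$ so small that the process with $\omega=0$ also belongs to $\cL(\alpha,\beta',M)$. Let $h=(c'\log n/n)^{1/(2\beta+1)}$. Then $\KL(\mathbf P_1,\mathbf P_0)\leq Cc'\log n$. Consider the event
$$E=\{|\hat N-N_0(x_0)|\geq\kappa W(0)h^\beta/2\}.$$
Markov's inequality gives $\mathbf P_0(E)\leq n^{-\epsilon}$ for $n$ large. We also have
$$\KL(\mathbf P_1,\mathbf P_0)\geq\mathbf P_1(E)\log(1/\mathbf P_0(E))-\log2.$$
Thus $\mathbf P_1(E)\leq1/2$ if $Cc'\leq\epsilon/4$ and $n$ is large. Outside $E$, the error under $\mathbf P_1$ is at least $\kappa W(0)h^\beta/2$, and the result follows.

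\medskip
$\bullet$ \emph{Theorem \ref{global}.} Take Case I, with $h=c'\max(T^{-1/(2\beta+1)},h_*)$. By the two propositions and \eqref{hstar}, for $c'$ small,
$$\frac1\nu\sum_i\KL(\mathbf P_\omega,\mathbf P_{\omega^i})\leq Ch^{2\beta+1}\min(T,\,n/\Phi_R(h))\leq\frac12.$$
For $|x-x_i|\leq ch$ we have $W((x-x_i)/h)\geq3W(0)/4$ and, if $C_3$ is large, $\sum_{j\neq i}|W((x-x_j)/h)|\leq W(0)/4$. Therefore
$$\int_D(N_\omega-N_{\omega'})^2\geq ch^{2\beta+1}\#\{i:\omega_i\neq\omega_i'\}.$$
Given an estimator $\hat N$, let $\hat\omega$ minimize $\int_D(\hat N-N_\omega)^2$. By Pinsker's inequality, the probabilities that $\hat\omega_i$ is wrong under $\mathbf P_\omega$ and under $\mathbf P_{\omega^i}$ sum to at least $1-(\KL(\mathbf P_\omega,\mathbf P_{\omega^i})/2)^{1/2}$. Averaging over $i$ and $\omega$ and using Jensen's inequality, we find that $\hat\omega$ has on average at least $\nu/4$ wrong coordinates. Since $\int_D(\hat N-N_\omega)^2\geq\frac14\int_D(N_{\hat\omega}-N_\omega)^2$, the maximal risk is at least $c\nu h^{2\beta+1}\geq ch^{2\beta}$. $\Box$

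\subsection{Proof of Proposition \ref{info}}\label{infoproof}

Here and in the next subsection we condition on $\xi$. For a deterministic sequence $(s_1,\dots,s_k)$, the event $\{t_1=s_1,\dots,t_k=s_k\}$ is determined by $L_{s_1},\dots,L_{s_{k-1}}$. Countably many such events partition the sample space. On each of them, likelihood ratios and conditional expectations given the readings are therefore those of the deterministic design.

Fix $i$. We enlarge the data by revealing at each $t_k$ the value of the L\'evy process
$$X=(L-B-J^i,\ B+J^i,\ \#B,\ \#J^i),$$
where $\#$ counts jumps. The design is unchanged, and still uses only $L$. The divergence can only increase.

Consider the increment of $X$ over a bounded interval. Its first coordinate is independent of the others. The laws of this coordinate and of the two counts do not depend on $\omega_i$. Put $f=\rho_h(\cdot-x_i)$ and $g=W_h(\cdot-x_i)$. Given counts $(l',l)$, the second coordinate has law
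$$\rho_h^{\star l'}\star(f+\omega_ih^\beta g)^{\star l}.$$
Since $\rho_h\star g=0$, this depends on $\omega_i$ only if $l'=0$ and $l\geq1$. We then call the interval \emph{informative}. In that case, as $f\star g=0$, the density is $f^{\star l}+\omega_ih^{l\beta}g^{\star l}$, and $|g^{\star l}|\leq2^{-l}f^{\star l}$. So the log-likelihood ratio of an informative interval is at most $h^\beta$ in absolute value. It depends only on $l$ and on the increment of $J^i$, and not on the length of the interval.

Let $\Lambda_k$ be the likelihood ratio of $\omega^i$ to $\omega$ for the enlarged data after $k$ readings. It is the product of these ratios over the informative cells, whose number we denote by $G_k$. When an informative cell is split, at least one part is informative. If exactly one is, it has the same ratio as its parent. Hence $G_k\geq G_{k-1}$, and $Y_k=\log(\Lambda_k/\Lambda_{k-1})$ vanishes when $G_k=G_{k-1}$. A reading affects at most three factors, so
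$$|Y_k|\leq3h^\beta\1_{\{G_k>G_{k-1}\}}.$$
As $(\Lambda_k)$ is a positive martingale under $\omega$, we have $\E_\omega e^{Y_k}=1$. Therefore
$$\KL(\mathbf P_\omega,\mathbf P_{\omega^i})\leq-\E_\omega\log\Lambda_n=\sum_{k=1}^n\E_\omega(e^{Y_k}-1-Y_k)\leq Ch^{2\beta}\,\E_\omega G_n.$$
Finally $G_n$ is at most the number of exposed jumps of $J^i$, and we sum over $i$. $\Box$

\subsection{Proof of Proposition \ref{exposure}}

We drop the index $\omega$. Let $\eta$ be the L\'evy density of $J^1+\dots+J^\nu$. Exposed jumps occur before $T$, so $\E H\leq T\int\eta=\kappa\nu hT$. This gives the bounds involving $T$. For the others we may assume $R$ finite, because a design makes at most $n$ passes and the bounds to be proved increase with $R$.

\medskip
$\bullet$ \emph{First step: comparison of densities.}

Let $p_t$ be the density of $S_t$. We claim that for all $t>0$ and $y,z\in\R$,
\begin{equation}\label{harnack}
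\eta\star p_t(z)\leq A\,(t\wedge1)^{-\theta}(1+|y|)^3p_t(z-y),
\end{equation}
with $(A,\theta)=(Ch,q)$ in Case P and $(A,\theta)=(C,1)$ in Case I. This inequality is preserved when $p_t$ is convolved with a probability measure. In particular it suffices to treat $t\leq1$.

Let $\phi(z)=(1+|z|)^{-1-\alpha}$ if $\alpha<2$, and $\phi(z)=(1+|z|)^{-2}$ if $\alpha=2$. For $t\leq1$,
\begin{equation}\label{heat}
ct\phi\leq p_t\leq Ct^{-1/\alpha}\ \text{ on }\R,\qquad p_t\leq C\phi\ \text{ on }\{|z|\geq1\}.
\end{equation}
For $\alpha<2$, this follows from the classical estimate $p_t(z)\asymp\min(t^{-1/\alpha},t|z|^{-1-\alpha})$ for symmetric stable densities \citep{BG}. For $\alpha=2$, $p_t$ is the convolution of a Gaussian and a Cauchy density. The Cauchy factor is at least $ct\phi$. The Gaussian factor is at most $Ct^{-1/2}$ and gives mass at least $c$ to $[-1,1]$. For $|z|\geq1$, both factors are at most $C\phi(z)$ outside $(-|z|/2,|z|/2)$. These facts give \eqref{heat}.

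Note that $\phi(z-x)\leq(1+|x|)^3\phi(z)$. In Case P we have $\int(1+|x|)^3\eta(x)dx\leq Ch$ and $p_t\leq Ct^{-1/\alpha}\phi$, so that $\eta\star p_t\leq Cht^{-1/\alpha}\phi$. In Case I we have $\eta\leq C\rho$. Splitting $p_t$ according to $|z|\leq1$ or $|z|>1$ gives $\eta\star p_t\leq C\rho+C\rho\star\phi\leq C\phi$. In both cases \eqref{harnack} follows, because
$$\phi(z)\leq(1+|y|)^3\phi(z-y)\leq Ct^{-1}(1+|y|)^3p_t(z-y).$$

\medskip
$\bullet$ \emph{Second step: marked jumps inside a cell.}

Let $\cF_k$ be generated by the first $k$ readings. We disregard readings at $0$ or at an instant already read, since they create no cell. Let $I_k$ be the cell which is split by $t_k$, and $\ell_k=|I_k|\wedge1$. Both are $\cF_{k-1}$-measurable. Let $U\subset I_k$ be a bounded interval determined by $t_1,\dots,t_k$, and let $n(U)$ be the number of marked jumps in $U$. We claim that
\begin{align}
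\E[n(U)\mid\cF_{k-1}]&\leq A\ell_k^{-\theta}|U|,\label{post1}\\
\E[n(U)\1_{\{B\text{ has no jump in }U\}}\mid\cF_{k-1}]&\leq CA\ell_k^{-\theta}h^\alpha.\label{post2}
\end{align}

As explained in Section~\ref{infoproof}, we may treat the instants as deterministic. If $I_k$ is the half-line, the increments in $U$ are independent of $\cF_{k-1}$. Integrating \eqref{harnack} with $t=1$ and $y=0$ gives $\int\eta\leq A$. Both bounds follow, since $|U|e^{-\mu|U|}\leq1/\mu$.

Otherwise let $t=|I_k|$. Conditioning on $\cF_{k-1}$ amounts to conditioning on the increment $Z$ of $L$ over $I_k$, whose density $\bar p$ is $p_t$ convolved with a probability measure. The Mecke formula for Poisson processes \citep[Theorem 4.1]{LP} gives, for $\varphi\geq0$,
$$\E[n(U)\varphi(Z)]=|U|\int\eta(x)\,\E\varphi(Z+x)\,dx.$$
Thus $\E[n(U)\mid Z]=|U|\,\eta\star\bar p(Z)/\bar p(Z)$, and \eqref{harnack} with $y=0$ proves \eqref{post1}.

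Let $B_U$ be the increment of $B$ over $U$, and let $\tilde p$ be the density of $Z-B_U$. By the same formula, the left side of \eqref{post2} equals
$$|U|e^{-\mu|U|}\,\frac{\eta\star\tilde p(Z)}{\bar p(Z)}.$$
Now $\bar p(z)=\E\tilde p(z-B_U)$. We apply \eqref{harnack} to $\tilde p$ with $y=B_U$, divide by $(1+|B_U|)^3$, and take expectations:
$$\eta\star\tilde p(z)\,\E[(1+|B_U|)^{-3}]\leq A\ell_k^{-\theta}\bar p(z).$$
Since $\E|B_U|\leq C\mu|U|$, Jensen's inequality gives $\E[(1+|B_U|)^{-3}]\geq(1+C\mu|U|)^{-3}$. Finally $|U|e^{-\mu|U|}(1+C\mu|U|)^3\leq C/\mu\leq Ch^\alpha$, which proves \eqref{post2}.

\medskip
$\bullet$ \emph{Third step: progress made in one pass.}

A new pass begins at each $k$ with $t_k<t_{k-1}$. The order of the readings is used only through the following fact: \emph{if $I_k$ is bounded, its right endpoint was read in an earlier pass than $t_k$.} Indeed, this endpoint is larger than $t_k$.

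For a marked jump at time $s$, let $d_j(s)$ be the minimum of $1$ and of the distance from $s$ to the nearest instant in $[s,\infty)$ read during the first $j$ passes. We set $d_j(s)=1$ if there is no such instant. Thus $1=d_0(s)\geq d_1(s)\geq\dots\geq d_R(s)$. We claim that, for $0<\zeta\leq1$,
\begin{equation}\label{progress}
\E\,\#\{(s,j):\ d_j(s)<\zeta\,d_{j-1}(s)^\theta\}\leq A\zeta n.
\end{equation}
For such a pair, $d_j(s)<d_{j-1}(s)$ because $\theta\geq1$. So $s+d_j(s)$ is an instant $t_k$ read for the first time in pass $j$, and $s\in I_k$. By the fact above, $d_{j-1}(s)\leq\ell_k$. Hence $s$ belongs to $U_k=I_k\cap(t_k-\zeta\ell_k^\theta,t_k]$. By \eqref{post1}, $\E n(U_k)\leq A\zeta$, and summing over $k$ proves \eqref{progress}.

We also claim that, for $0<\ell\leq1$,
\begin{equation}\label{split}
\E H\leq CAn\,h^\alpha\ell^{-\theta}+\E\,\#\{s:\ d_{R-1}(s)<\ell\}.
\end{equation}
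Consider an exposed jump at time $s$, and the reading $t_k$ which created its final cell. This cell is one of the two parts of $I_k$, and $B$ has no jump in it. If $\ell_k<\ell$, the fact above gives $d_{R-1}(s)<\ell$. The exposed jumps with $\ell_k\geq\ell$ are counted by applying \eqref{post2} to the bounded parts of each $I_k$. This proves \eqref{split}.

\medskip
$\bullet$ \emph{Fourth step: conclusion in Case P.}

Take $\zeta=h^{\gamma_R}$ and $\ell=\zeta^{a_{R-1}}$. By \eqref{aj}, $h^\alpha\ell^{-q}=\zeta$. If $d_j(s)\geq\zeta d_{j-1}(s)^q$ for all $j<R$, then $d_{R-1}(s)\geq\ell$ by induction. So the last term of \eqref{split} is bounded by \eqref{progress}, and
$$\E H\leq CA\zeta n\leq Cnh^{1+\gamma_R}.$$

\medskip
$\bullet$ \emph{Fifth step: conclusion in Case I.}

Here $\theta=1$ and $A=C$. We apply \eqref{progress} with $\zeta'\in(0,\zeta)$ and integrate against $d\zeta'/\zeta'$. For $0<\zeta\leq1$, this gives
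\begin{equation}\label{entropy}
\E\sum_s\sum_{j=1}^{R-1}\log_+\left(\frac{\zeta\,d_{j-1}(s)}{d_j(s)}\right)\leq C\zeta n.
\end{equation}
If $d_{R-1}(s)<\ell$, the inner sum is at least $(R-1)\log\zeta+\log(1/\ell)$. We distinguish three situations.

If $R=1$, then \eqref{split} with $\ell=1$ gives $\E H\leq Cnh^\alpha=Cn/\Phi_1(h)$.

If $2\leq R\leq\frac\alpha2\log(1/h)$, put $\Gamma=h^{-\alpha/R}\geq e^2$, $\zeta=e^2/\Gamma$ and $\ell=R\Gamma^{1-R}\leq1$. The lower bound on the inner sum is then $2(R-1)-\log R\geq R/2$, and $h^\alpha/\ell=1/(R\Gamma)$. By \eqref{split} and \eqref{entropy},
$$\E H\leq Cn/(R\Gamma)\leq Cn/\Phi_R(h).$$

If $R>\frac\alpha2\log(1/h)$, take $\zeta=1$ and $\ell=h^{\alpha/2}$. The same two inequalities give
$$\E H\leq Cnh^{\alpha/2}+Cn/\log(1/h)\leq Cn/\log(1/h).$$
The choice $r=\lceil\frac\alpha2\log(1/h)\rceil\leq R$ shows that $\Phi_R(h)\leq C\log(1/h)$. Hence $\E H\leq Cn/\Phi_R(h)$ in this situation too. $\Box$

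\end{document}
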